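# SELECTION OF EXPERIMENTS WITH A BORROWED SAMPLE

Claude

*Autonomous unpublished manuscript*

**0. Summary.** In the two armed bandit problem, the selection rule enters the distribution of the sufficient statistic only through a factor that is free of the unknown parameter. We ask whether every such factor that yields a probability distribution belongs to a selection rule and, if not, how much more informative than a rule it can be.

The results may be stated informally as follows. Let $t$ record the successes and failures of the two machines in $J$ plays, and let $g_t(\theta)$ be its likelihood. Call a non-negative function $w$ a *plan* if $\sum_t w(t)g_t(\theta)=1$ for all $\theta$. Every selection rule determines a plan. Say that the player has a *loan* if he is shown a preliminary sample and must afterwards hand back a sample which has the same distribution and is independent of what he keeps.

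THEOREM. *An experiment can be performed in $J$ plays with a loan if and only if it is a randomization of a plan with $J$ plays.*

THEOREM. *Suppose each machine pays off with probability $p$ or $q=1-p$, and both machines are to be classified. The minimax error probability is $(p^{1/3}q^{2/3}+p^{2/3}q^{1/3}+o(1))^J$ for selection rules and $(2\sqrt{pq}+o(1))^J$ for plans.*

The second rate is that of a single machine played $J$ times. A plan thus makes two tests for the price of one.

THEOREM. *Every plan with $J$ plays can be imitated exactly by a selection rule with $2J$ plays. The factor 2 cannot be lowered, even if the error of imitation need only tend to zero.*

In the symmetric gambling problem, a plan also reduces the regret of the best rule by a fixed fraction.

**1. Introduction.** Gray [8] showed that any distribution of the final counts which a selection rule can produce is produced by a rule that sees only the current counts. His starting point is a factorization of the joint density into a part depending on the parameter and a part depending on the rule. We investigate whether this factorization already describes the distributions that can occur.

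The question bears on lower bounds. The change of measure arguments of Lai and Robbins [12] and of Kaufmann, Cappé and Garivier [10] use the rule only through the factorization, and lose nothing when the history is reduced to the counts (see [2]). Every bound obtained in this way holds for plans. Simchowitz, Jamieson and Recht [14] discuss shortcomings of the customary arguments when there are many machines. Komiyama, Tsuchiya and Honda [11] bound error exponents by letting the allocation depend on the final sample means, a device which does not itself define a probability distribution. Our plans are exact distributions. They show that no argument using only the factorization can give the true error exponent or the true constant in the regret, already for two machines.

Analogous objects occur elsewhere. Gill, van der Laan and Robins [7] found ignorable coarsening mechanisms which cannot be carried out sequentially. The partition bound of Jain and Klauck [9] relaxes decision trees in the same manner, and Ambainis, Kokainis and Kothari [1] obtained nearly quadratic gaps between trees and partitions. Those gaps require a growing number of variables. For one machine, polynomials with non-negative coefficients which equal 1 on the line $x+y=1$ are studied in [5], and as statistical models in [4]. The emphasis there is on degree and number of terms. We have found no earlier comparison of risks for a fixed number of machines and many plays.

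The loan is modelled on the notion of a catalyst, which appears in the comparison of experiments in [13]. The constant $p^{1/3}q^{2/3}+p^{2/3}q^{1/3}$ is due to Berlekamp [3], who obtained it for three messages sent over a binary symmetric channel with feedback. Our lower bound for rules follows from his theorem, although we include a short proof. The new point is that a plan passes this bound and attains the two-hypothesis exponent.

**2. Plans.**

2.1. *Problem.* Machine $i$, for $i=0,1$, pays off with probability $\theta_i$, and $\theta=(\theta_0,\theta_1)\in(0,1)^2$. A *tally* is a vector $t=(s_0,f_0,s_1,f_1)$ of numbers of successes and failures. Write

$$n_i=s_i+f_i,\qquad z_i=s_i-f_i,\qquad |t|=n_0+n_1,$$

and call $(n_0,n_1)$ the *allocation* of $t$. The tally after $J$ plays is equivalent to the statistic $T_J$ of [8]. Put

$$g_t(\theta)=\prod_i\theta_i^{s_i}(1-\theta_i)^{f_i},\qquad C(t)=\binom{n_0}{s_0}\binom{n_1}{s_1},\qquad B_t(\theta)=C(t)g_t(\theta).$$

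For a fixed allocation, the $B_t$ are linearly independent and have sum 1.

A *plan with $J$ plays* is a function $w\ge0$ on the tallies with $|t|=J$ such that

$$\sum_t w(t)g_t(\theta)=1\quad\text{for all }\theta. \tag{1}$$

It defines the experiment in which $t$ is observed with probability $w(t)g_t(\theta)$. We often specify it by $\pi=w/C$. A *randomization* is a Markov kernel that does not depend on $\theta$.

Think of the outcomes of each machine as written down in advance. Whether a selection rule ends with allocation $(n_0,n_1)$ depends only on its own random choices and on the first $n_i$ outcomes of each machine $i$. Hence every rule determines a plan. In it $\pi(t)$ is the conditional probability of that allocation, given that those outcomes have tally $t$. In particular, $\pi\le1$ for rules.

Differentiation of (1) gives $E_\theta s_i=\theta_iE_\theta n_i$. Consequently, under any plan, the Kullback–Leibler divergence between $\theta$ and $\theta'$ is $\sum_iE_\theta n_i\,K(\theta_i,\theta_i')$, where $K$ is the Bernoulli divergence. This is the identity on which the usual lower bounds rest.

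EXAMPLE. *Three plays.* The cubic $x^3+3xy+y^3$, familiar from [5], gives

$$\theta_1^3+(1-\theta_1)^3+3\theta_1(1-\theta_1)\,[\theta_0+(1-\theta_0)]=1.$$

This plan has $\pi=3/2$ at two tallies, so it is not the plan of a rule.

2.2. *Selection with a loan.* Consider an experiment whose outcome $Y$ has finitely many values. We say that it *can be performed in $J$ plays with a loan* if the following is possible for some $L$. The player is given the tally $U$ of $L$ plays of each machine. He makes $J$ plays by a selection rule that may depend on $U$. By a randomization of all that he has seen, he then produces a pair $(Y,U')$. For every $\theta$, $Y$ must have the required distribution, $U'$ must be distributed as $U$, and the two must be independent.

LEMMA 2.1. *Let $u$ range over the tallies with allocation $(L_0,L_1)$, and $t$ over tallies with $n_i\le L_i$. Suppose $w,w'\ge0$ and $\sum_u w'(u)g_u=\sum_t w(t)g_t$. If $u$ is observed with probability $w'(u)g_u(\theta)$, then a randomization of $u$ produces the pair $(t,r)$ with probability*

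$$w(t)g_t(\theta)B_r(\theta),$$

*where $r$ ranges over the tallies with allocation $(L_0-n_0,L_1-n_1)$.*

PROOF. Multiply each $g_t$ by $\sum_rB_r=1$ and compare coefficients of $g_u$. This gives $w'(u)=\sum_{t+r=u}w(t)C(r)$. Given $u$, choose a decomposition $u=t+r$ with probability $w(t)C(r)/w'(u)$.

THEOREM 2.1. *An experiment can be performed in $J$ plays with a loan if and only if it is a randomization of a plan with $J$ plays. A loan with $L=J$ always suffices.*

PROOF. Let $w$ be a plan. By (1), Lemma 2.1 applies to $U$ with $L_0=L_1=J$ and $w'=C$. It splits $U$ into $t$ and $r$, where $t$ has the distribution prescribed by the plan. Play each machine $i$ exactly $n_i(t)$ times, and add the results to $r$ to form $U'$. Conditionally on $t$, this is the tally of $J$ independent plays of each machine. Thus $U'$ has the right distribution and is independent of $t$.

Conversely, the loan and the subsequent plays together constitute a selection rule with $J+2L$ plays. Fix a value $u$ of $U'$. The probability that $Y=y$ and $U'=u$ has the form

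$$P_\theta\{Y=y\}\,C(u)g_u(\theta)=\sum_{|t|=J+2L}w_y(t)g_t(\theta),\qquad w_y\ge0.$$

If $w_y(t)>0$, then $g_t/g_u$ is bounded on $(0,1)^2$, and so $t\ge u$ in each coordinate. Division by $C(u)g_u$ therefore yields

$$P_\theta\{Y=y\}=\sum_{|t|=J}\tilde w_y(t)g_t(\theta),\qquad \tilde w_y\ge0.$$

Then $w=\sum_y\tilde w_y$ is a plan, and $\tilde w_y(t)/w(t)$ is the required randomization.

COROLLARY. *For any plan with $J$ plays, a selection rule with $(m+2)J$ plays can produce $m$ independent replications of it.*

PROOF. Spend $2J$ plays on the first loan, and use each returned sample as the next loan.

2.3. *Construction of plans.* Let $\Phi$ be a function on the tallies with $J-1$ plays. For $|t|=J$ and $n_i>0$, let $D_i\Phi(t)$ be the mean value of $\Phi$ after one of the $n_i$ plays of machine $i$ is deleted at random. Define

$$\varphi_m(\theta)=\sum_{|t|=J-1,\;n_0=m}\Phi(t)B_t(\theta),\qquad 0\le m\le J-1.$$

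Under a fixed allocation, deleting a random play leaves a sample with one play fewer. Hence

$$\sum_{|t|=J,\;n_0=m}D_1\Phi(t)B_t=\varphi_m\quad(m<J),\qquad \sum_{|t|=J,\;n_0=m}D_0\Phi(t)B_t=\varphi_{m-1}\quad(m>0). \tag{2}$$

Put

$$\pi=\begin{cases}D_1\Phi,& n_0=0,\\ D_1\Phi-D_0\Phi,&0<n_0<J,\\ 1-D_0\Phi,&n_0=J.\end{cases} \tag{3}$$

By (2), the sum $\sum\pi(t)B_t$ telescopes to 1. So (3) is a plan whenever it is non-negative, and then $P_\theta\{n_0\le m\}=\varphi_m(\theta)$. We call a plan *regular* if it has this form with $0\le\Phi\le1$. A regular plan has $\pi\le1$.

The following plan always ends with nearly the same weight of evidence about the two machines.

THEOREM 2.2. *Let $J$ be even, and let $h$ be an odd integer with $h\ge5\sqrt J$. There is a regular plan with $J$ plays all of whose possible tallies satisfy*

$$\big|\,|z_0|-|z_1|\,\big|<h. \tag{4}$$

PROOF. Write $x=z_0+z_1$ and $y=z_0-z_1$, so that (4) reads $\min(|x|,|y|)<h$. Let $a(x)=\max(-1,\min(1,x/h))$ and $b=1-a^2$. Define

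$$\Phi=\tfrac12+\tfrac12a(x)a(y)+\frac{n_0-n_1}{h^2}\,b(x)b(y). \tag{5}$$

Since $b(x)b(y)\le1-|a(x)a(y)|$ and $|n_0-n_1|\le h^2/25$, we have $0\le\Phi\le1$. We must show that (3) is non-negative, and that it vanishes when (4) fails. For $|t|=J$ the numbers $x,y$ are even, so neither equals $\pm h$.

If $n_0=0$, then $\pi=D_1\Phi\ge0$. Here $y=-x$, and if $|x|>h$, then $\Phi=0$ after any deletion. If $n_0=J$, then $\pi=1-D_0\Phi\ge0$. Here $y=x$, and if $|x|>h$, then $\Phi=1$ after any deletion. This disposes of the extreme allocations.

Now let $0<n_0<J$, and set $v_i=z_i/n_i$. For a function $F$ write

$$\bar F(x)=\tfrac12[F(x+1)+F(x-1)],\qquad F'(x)=\tfrac12[F(x+1)-F(x-1)].$$

A deletion from machine $i$ lowers $z_i$ by one with probability $(1+v_i)/2$, and otherwise raises it by one. For a product $F(x)G(y)$ it follows that

$$(D_1-D_0)(FG)=-2F'G'+v_0(F'\bar G+\bar FG')+v_1(\bar FG'-F'\bar G). \tag{6}$$

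For even $x$ with $|x|<h$ we have

$$\bar a=x/h,\qquad a'=1/h,\qquad \bar b=1-(x^2+1)/h^2,\qquad b'=-2x/h^2.$$

For $|x|>h$ we have $\bar a=\operatorname{sgn}x$ and $a'=\bar b=b'=0$.

Suppose $\max(|x|,|y|)>h$. The last term of (5) then contributes nothing, and (6) gives

$$2h\pi=\begin{cases}0,&|x|>h,\ |y|>h,\\ (v_0-v_1)\operatorname{sgn}y,&|x|<h<|y|,\\ (v_0+v_1)\operatorname{sgn}x,&|y|<h<|x|.\end{cases}$$

Since $z_0=(x+y)/2$ and $z_1=(x-y)/2$, the last two expressions both equal $|v_0|+|v_1|$.

There remains the case $|x|,|y|<h$. Put

$$\chi=z_0^2/n_0+z_1^2/n_1,\qquad M=\max(|x|,|y|)=|z_0|+|z_1|.$$

By the Schwarz inequality, $M^2\le J\chi$. With $H=b(x)b(y)$, formulas (5) and (6) give

$$h^2\pi=\chi-1+(n_0-n_1)(D_1-D_0)H+(D_1+D_0)H, \tag{7}$$

where

$$(D_1-D_0)H=-\frac{8xy}{h^4}-\frac{4v_0z_0}{h^2}\Big(1-\frac{1+xy}{h^2}\Big)+\frac{4v_1z_1}{h^2}\Big(1-\frac{1-xy}{h^2}\Big).$$

Both factors in parentheses lie in $[0,2]$, and $|xy|\le J\chi\le h^2\chi$. Therefore $|(D_1-D_0)H|\le16\chi/h^2$. After any deletion,

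$$H\ge1-2(M+1)^2/h^2\ge1-(4J\chi+4)/h^2.$$

Substitution in (7) yields

$$h^2\pi\ge(1-24J/h^2)\chi+1-8/h^2>0,$$

and the proof is complete.

**3. The value of a loan.**

3.1. *Classification of the machines.* Fix $0<p<\frac12$ and let $q=1-p$. Suppose $\theta\in\{p,q\}^2$, and the terminal action is a guess at $\theta$. Plans are still required to satisfy (1) on the whole square. Put

$$\omega=(q/p)^{1/2},\qquad \rho=p^{1/3}q^{2/3}+p^{2/3}q^{1/3}.$$

THEOREM 3.1. *As $J\to\infty$, the minimax probability of error is $(2\sqrt{pq}+o(1))^J$ for plans and $(\rho+o(1))^J$ for selection rules. The first rate is attained by plans that do not depend on $p$.*

PROOF. Let $\epsilon_i=1$ if $\theta_i=q$, and $\epsilon_i=-1$ otherwise. Then

$$g_t(\theta)=(pq)^{J/2}\omega^{\epsilon_0z_0+\epsilon_1z_1}. \tag{8}$$

For both upper bounds we classify machine $i$ by the sign of $z_i$. An error then implies

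$$\epsilon_0z_0+\epsilon_1z_1\le\big|\,|z_0|-|z_1|\,\big|. \tag{9}$$

We write $P^0$ and $E^0$ for probability and expectation at $\theta=(\frac12,\frac12)$.

*Plans.* For even $J$, use Theorem 2.2 with $h\le5\sqrt J+2$. We have $\pi\le1$ and $\sum_tC(t)=(J+1)2^J$. By (4), (8) and (9), the error probability is at most

$$(J+1)\,\omega^h(2\sqrt{pq})^J.$$

For odd $J$, add one play and ignore it.

For the converse, take any plan. Formula (1), with $\theta_i=e^\alpha/(2\cosh\alpha)$ and the other coordinate equal to $\frac12$, gives $E^0[e^{\alpha z_i}(\cosh\alpha)^{-n_i}]=1$. Thus $E^0e^{\alpha z_i}\le e^{J\alpha^2/2}$ for all real $\alpha$, and

$$P^0\{|z_0|+|z_1|\le J^{2/3}\}\to1.$$

Every guess is wrong for some $\theta$. By (8), the four error probabilities have sum at least $(1-o(1))\,\omega^{-J^{2/3}}(2\sqrt{pq})^J$.

*Rules.* Play machine 0 when $|z_0|\le|z_1|$, and otherwise machine 1. Imagine this continued indefinitely, and let $\tau_l$ be the first time at which $|z_0|=|z_1|=l$. Under $P^0$, it is the sum of two independent exit times of a simple random walk from $(-l,l)$. Hence, for $\alpha>0$,

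$$E^0(\cosh\alpha)^{-\tau_l}=(\cosh l\alpha)^{-2}\le4e^{-2l\alpha}.$$

Consider the event that $\tau_l\le J<\tau_{l+1}$ and that $\min_i|z_i|=m$ at time $J$. On this event $m\le l$ and $\max_i|z_i|\le l+1$. Moreover, one machine has moved a distance $l-m$ toward the origin after time $\tau_l$. The number $\sigma$ of plays which a given machine needs for such a passage is independent of $\tau_l$, and $E^0(\cosh\alpha)^{-\sigma}=e^{-(l-m)\alpha}$. By Markov's inequality, the event has $P^0$-probability at most

$$8(\cosh\alpha)^Je^{-(3l-m)\alpha}.$$

Choose $e^{3\alpha}=\omega$, so that $2\sqrt{pq}\cosh\alpha=\rho$. The right side of (9) is at most $l+1-m$. Summing over $l$ and $m$ and using (8), we bound the error probability by $8\omega(J+1)^2\rho^J$.

For the converse, let $\kappa=p^{2/3}q^{1/3}/\rho$, $K_p=K(\kappa,p)$ and $K_q=K(\kappa,q)$. Then

$$K_q>K_p,\qquad \tfrac13K_q+\tfrac23K_p=-\log\rho.$$

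Take any rule, and put $n=\lceil J/3\rceil$. Call a machine *slow* if it is the second to receive $n$ plays, or never receives that many. Define a law $P^*$ by using the given rule with success probability $\kappa$ at every play, except that plays of the slow machine after its $n$th have success probability $1-\kappa$. There are at most $J/3$ of these exceptional plays.

For each $\theta$, the quantity $\log(dP^*/dP_\theta)$ differs from the sum of the $J$ conditional divergences by a martingale with bounded increments. With $P^*$-probability tending to 1, all four martingales are at most $J^{2/3}$ in absolute value.

For $\theta=(p,p)$, the conditional divergence is $K_q$ at exceptional plays and $K_p$ at all others. For the parameter point at which only the slow machine has the value $q$, it is $K_q$ at that machine's first $n$ plays and $K_p$ at all others. Both sums are at most $-J\log\rho+K_q$. The guess is wrong for at least one of these two points. The error probabilities therefore have sum at least $(1-o(1))\rho^J\exp(-K_q-J^{2/3})$, as required.

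The ratio of the two exponents exceeds 1 for every $p$. It tends to $9/8$ as $p\to\frac12$, and to $3/2$ as $p\to0$.

EXAMPLE. *Best of three machines.* Suppose one machine has success probability $q$ and two others have $p$. The plan above, applied to two of the machines, finds the best one with error probability at most $(2\sqrt{pq}+o(1))^J$. A selection rule using all three is a feedback code for three messages over the binary symmetric channel with crossover probability $p$. By Berlekamp's theorem [3], its maximum error probability is at least $(\rho+o(1))^J$.

3.2. *Gambling.* Let $\theta$ be either $\theta^+=(p,q)$ or $\theta^-=(q,p)$, and put $\Delta=q-p$. The *regret* is $\Delta$ times the expected number of plays of the worse machine. For plans as for rules, it is half the excess of Gray's expected gambling loss over the value attainable when $\theta$ is known. Let $R_J(p)$ be the minimax regret of selection rules.

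THEOREM 3.2. *For all large $J$ there is a plan, not depending on $p$, whose regret at both $\theta^+$ and $\theta^-$ is less than $R_J(p)$ for every $p$. If $\Delta=\delta/\sqrt J$ with $\delta>0$ fixed, its regret is eventually at most $(1-c(\delta))R_J(p)$, where $c(\delta)>0$.*

PROOF. The likelihood ratio of $\theta^+$ to $\theta^-$ is $(q/p)^{z_1-z_0}$. At either point, $z_1-z_0$ is a random walk whose law does not depend on the rule. So the average of the two regrets is minimized by playing machine 0 exactly when $z_0\ge z_1$. This is a special case of Feldman's theorem [6]. Interchanging the labels with probability $\frac12$ equalizes the two regrets of any rule or plan. It therefore suffices to improve the average regret of this rule, whose plan we denote by $\pi$.

Consider tallies in the box

$$\tfrac14\le n_0/J\le\tfrac34,\qquad -2\le z_0/\sqrt J\le-1,\qquad 1\le z_1/\sqrt J\le2, \tag{10}$$

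and write $l=-z_0$. The rule ends at such a tally exactly when the walk of machine 0 first reaches $-l$ at its $n_0$th step and the first $n_1$ steps of the other walk have minimum $1-l$. Let $W(z)=\binom{n_1}{(n_1+z)/2}$. The ballot theorem and the reflection principle give

$$\pi(t)=\frac{l}{n_0}\cdot\frac{W(z_1+2l-2)-W(z_1+2l)}{W(z_1)}.$$

Now $1-W(z)/W(z-2)=(2z-2)/(n_1+z)$. By the local limit theorem, $W(z_1+2l-2)/W(z_1)$ is bounded away from zero on (10). Hence $\pi\ge c_1/J$ on (10) for large $J$, with an absolute constant $c_1>0$.

Let $Q(t)=\psi(n_0/J,\,z_0/\sqrt J,\,z_1/\sqrt J)$, where $\psi\ge0$ is smooth, is not identically zero, and has compact support in the interior of the box. A deletion changes $z_i/\sqrt J$ by an amount whose mean and mean square are both $O(1/J)$ there. Taylor's formula gives $(D_1-D_0)Q=O(1/J)$. For large $J$ this function vanishes outside (10); we define it to be zero at the extreme allocations. By (2),

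$$\pi+\varepsilon(D_1-D_0)Q$$

is a plan for some fixed $\varepsilon>0$ and all large $J$.

Also by (2), the modification lowers $E_\theta n_0$ by $\varepsilon\sum_{|t|=J-1}Q(t)B_t(\theta)$. The average regret consequently falls by

$$\tfrac12\varepsilon\Delta\sum_{|t|=J-1}Q(t)\,[B_t(\theta^+)-B_t(\theta^-)]. \tag{11}$$

This is positive because $z_1>z_0$ on (10).

If $\Delta=\delta/\sqrt J$, then on (10) we have $B_t(\theta^-)\le e^{-4\delta}B_t(\theta^+)$ and, by the local limit theorem, $B_t(\theta^+)\ge c_2(\delta)/J$. Since $\sum Q(t)$ is of order $J^2$, the gain (11) is at least $c_3(\delta)\sqrt J$. Finally, $R_J(p)\le\Delta J=\delta\sqrt J$.

3.3. *Imitation by selection rules.* A rule *imitates* a plan *within* $\varepsilon$ if some randomization of its history has, for every $\theta$, a distribution within total variation distance $\varepsilon$ of that of the plan. We now determine how many plays this requires in the worst case.

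THEOREM 3.3. *For even $J$, every regular plan with $J$ plays is imitated exactly by a rule with $3J/2$ plays. No smaller multiple of $J$ suffices for all large even $J$.*

PROOF. Put $m=J/2$. Play machine 0 $m$ times and machine 1 $m-1$ times, obtaining the tally $t$. With probability $\Phi(t)$, continue to the allocation $(m,J)$. Otherwise continue to $(J,m-1)$.

The two branches have probabilities $\varphi_m(\theta)$ and $1-\varphi_m(\theta)$. These are the probabilities of $n_0\le m$ and $n_0>m$ under the plan. Lemma 2.1, applied in each branch, gives the imitation.

If $\beta J$ plays always sufficed, we could imitate the plans of Theorem 2.2. Theorem 3.1 would then give $\beta\ge\log(2\sqrt{pq})/\log\rho$ for every $p$. Letting $p\to0$ gives $\beta\ge3/2$.

THEOREM 3.4. *Every plan with $J$ plays is imitated exactly by a rule with $2J$ plays. For each $\beta<2$ there is an $\varepsilon>0$ such that, for all large even $J$, some plan with $J$ plays is not imitated within $\varepsilon$ by any rule with at most $\beta J$ plays.*

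PROOF. For the first assertion, play each machine $J$ times and apply Lemma 2.1.

For the second we may assume $\beta\ge1$. Fix $0<\mu<2-\beta$, and put

$$k=\lfloor\mu J/2\rfloor,\qquad \lambda=\binom{J}{J/2}\Big/\binom{J-2k}{J/2-k}.$$

Define $w$ on two families of tallies by

$$w(j,\,J-2k-j,\,k,\,k)=\lambda\binom{J-2k}{j},\qquad w(0,0,j,J-j)=\binom Jj-\lambda\binom{J-2k}{j-k}.$$

For $k\le j\le J-k$, the ratio $\binom{J-2k}{j-k}/\binom Jj$ is proportional to $\prod_{i=0}^{k-1}(j-i)(J-j-i)$, which is greatest at $j=J/2$. Hence $w\ge0$. The two families have total probabilities $\lambda[\theta_1(1-\theta_1)]^k$ and $1-\lambda[\theta_1(1-\theta_1)]^k$, so $w$ is a plan.

Call a tally of the first family a *switch*. Write $\theta_i=\frac12(1+\eta_i/\sqrt J)$. By Stirling's formula,

$$P\{\text{switch}\}\to(1-\mu)^{1/2}\exp(-\mu\eta_1^2/2). \tag{12}$$

Given a switch, $z_0/\sqrt J$ is asymptotically normal with mean $(1-\mu)\eta_0$ and variance $1-\mu$.

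Suppose that, along a sequence of values of $J$, rules with at most $\beta J$ plays imitate these plans with error tending to zero. Let $N_0,N_1$ be the rule's actual numbers of plays, and let $Z_J$ be its actual value of $z_0/\sqrt J$. Let $I_J$ indicate that its output is a switch, and let $\zeta_J$ be the value of $z_0/\sqrt J$ in that output. At $\eta=0$ these variables, suitably scaled, are tight. Along a subsequence, therefore,

$$(N_0/J,\,N_1/J,\,Z_J,\,I_J,\,\zeta_J)\to(\nu_0,\nu_1,Z,I,\zeta)$$

in distribution.

The rule's likelihood ratio for $(\eta_0,0)$ against $0$ converges, jointly with these variables, to $\exp(\eta_0Z-\eta_0^2\nu_0/2)$. By Fatou's lemma and the assumed imitation, for all $\eta_0>0$ and $M>0$,

$$E[\exp(\eta_0Z-\eta_0^2\nu_0/2);\ I=1,\ |\zeta|<M]\le\exp(\eta_0M-(1-\mu)\eta_0^2/2).$$

Here the right side bounds the probability that the normal variable described after (12) lies in $(-M,M)$. Letting $\eta_0\to\infty$ shows that $\nu_0\ge1-\mu$ almost surely on $\{I=1\}$. Consequently $\nu_1\le\beta-1+\mu$ there.

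Choose $\nu$ with $\beta-1+\mu<\nu<1$, and note that $\nu>\mu$. At $\eta=0$, the probability that $I_J=1$ and $N_1>\nu J$ tends to zero. The same holds at each point $(0,\eta_1)$, because the likelihood ratios have second moments at most $(1+\eta_1^2/J)^{\beta J}$. Thus the event

$$A_J=\{I_J=1,\ N_1\le\nu J\}$$

has the limiting probability (12) at $(0,\eta_1)$.

The event $A_J$ involves only the first $\lfloor\nu J\rfloor$ outcomes of machine 1. Let $V_J$ be the excess of successes over failures among them, divided by $\nu\sqrt J$. Pass to a further subsequence along which $(1_{A_J},V_J)$ has a limit $(I',V)$ at $\eta=0$, and put $\psi(V)=E[I'\mid V]$. The likelihood ratios of these outcomes are uniformly integrable and converge to $\exp(\nu\eta_1V-\nu\eta_1^2/2)$. It follows that $0\le\psi\le1$ and

$$E\psi(\eta_1+\nu^{-1/2}\xi)=(1-\mu)^{1/2}\exp(-\mu\eta_1^2/2)$$

for all real $\eta_1$, where $\xi$ is standard normal. By completeness of the normal family, the only bounded solution, up to a null set, is

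$$\psi(v)=\Big(\frac{1-\mu}{1-\mu/\nu}\Big)^{1/2}\exp\Big(-\frac{v^2}{2(\mu^{-1}-\nu^{-1})}\Big).$$

Since $\nu<1$, this exceeds 1 near $v=0$. The contradiction proves the theorem.

Theorems 3.3 and 3.4 imply that, in any testing problem for two machines, a regular plan improves the error exponent by a factor of at most $3/2$, and an arbitrary plan by a factor of at most 2. Theorem 3.1 shows that the first bound is sharp. We do not know whether the second is sharp for error exponents, as it is for imitation.

REFERENCES

[1] AMBAINIS, A., KOKAINIS, M. and KOTHARI, R. (2016). Nearly optimal separations between communication (or query) complexity and partitions. *Proc. 31st Conference on Computational Complexity.*

[2] BALSUBRAMANI, A. (2026). Instance-dependent sequential limits as an exact information ledger. arXiv:2610.42133.

[3] BERLEKAMP, E. R. (1964). *Block Coding with Noiseless Feedback.* Ph.D. thesis, Massachusetts Institute of Technology.

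[4] BIK, A. and MARIGLIANO, O. (2022). Classifying one-dimensional discrete models with maximum likelihood degree one. arXiv preprint.

[5] D'ANGELO, J. P., KOS, Š. and RIEHL, E. (2003). A sharp bound for the degree of proper monomial mappings between balls. *J. Geom. Anal.* **13** 581–593.

[6] FELDMAN, D. (1962). Contributions to the "two-armed bandit" problem. *Ann. Math. Statist.* **33** 847–856.

[7] GILL, R. D., VAN DER LAAN, M. J. and ROBINS, J. M. (1997). Coarsening at random: characterizations, conjectures, counter-examples. *Proc. First Seattle Symposium in Biostatistics* 255–294. Springer, New York.

[8] GRAY, K. B., JR. (1968). Sequential selection of experiments. *Ann. Math. Statist.* **39** 1953–1977.

[9] JAIN, R. and KLAUCK, H. (2010). The partition bound for classical communication complexity and query complexity. *Proc. 25th IEEE Conference on Computational Complexity* 247–258.

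[10] KAUFMANN, E., CAPPÉ, O. and GARIVIER, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *J. Mach. Learn. Res.* **17** 1–42.

[11] KOMIYAMA, J., TSUCHIYA, T. and HONDA, J. (2022). Minimax optimal algorithms for fixed-budget best arm identification. *Advances in Neural Information Processing Systems* **35**.

[12] LAI, T. L. and ROBBINS, H. (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* **6** 4–22.

[13] MU, X., POMATTO, L., STRACK, P. and TAMUZ, O. (2021). From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica* **89** 475–506.

[14] SIMCHOWITZ, M., JAMIESON, K. and RECHT, B. (2017). The simulator: understanding adaptive sampling in the moderate-confidence regime. *Proc. 30th Conference on Learning Theory.*
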